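\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pol}{\mathbf{e}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{On the entropy of scattering data and \\ information cut-sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kolmogorov entropy of the exterior response of an electromagnetic scatterer is computed up to constant factors, with all orders of multiple scattering included. For lossless, non-dispersive media of bounded contrast in a ball of electrical radius $R\geq1$, probed at one frequency from a surrounding shell with accuracy $e^{-L}$, the response carries of the order of $(R+L)^3L^2$ bits. This holds for $L\geq C(\log 3R)^{1+\kappa}$, with any fixed $\kappa>0$, when each medium is allowed a fixed fraction of exceptional frequencies in an octave. The upper bound rests on an area law for cut-sets drawn through the medium, valid at exponential accuracy and in mean square over frequency. The lower bound comes from an exactly solvable cascade of gratings. The same cascade shows that the data of Calder\'on's problem in a ball, for bounded perturbations supported in its inner half, have entropy of order $L^{2d-1}$ in every dimension $d\geq3$. Mandache's entropy bound is therefore sharp.
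\end{abstract}

\section{Introduction}
How many bits can be learned about an object by probing it with waves from the outside? The answer limits imaging and remote sensing systems, whatever their antennas and algorithms. For a single radiated waveform the picture is well developed. The number of degrees of freedom is proportional to the area of a cut-set enclosing the sources~\cite{bucci}, and Franceschetti~\cite{fran} extended this count to space-time signals through a variation of Landau's eigenvalue theorem~\cite{landau}. One application that he indicates is to the number of features that a probe can extract from a scattering system. Here there is an additional difficulty. The observer may try every illumination, so the datum is an operator, and this operator depends non-linearly on the object.

Two counts are in use, and they disagree. Let $R$ be the electrical radius of the object, let $\epsilon$ be the accuracy of the measurement, and put $L=\log(1/\epsilon)$. If scattering occurs only once, the data are a bandlimited version of the object and have about $R^3$ degrees of freedom, which suggests $R^3L$ bits. This volume count goes back to van Heerden~\cite{heerden}, and rigorous singular value estimates for the linearized problem are given in~\cite{ksz}. If instead the cut-set bound is applied to both the incident and the scattered field, one finds a matrix with about $R^4$ entries~\cite{isernia}. This second count underlies the instability theorem of Mandache~\cite{mandache} and its extensions~\cite{krs,kuw}. For Calder\'on's static problem in dimension $d$ it gives at most of the order of $L^{2d-1}$ bits. Sarieddine and Jimenez~\cite{sj} have recently shown that the linearized static problem has of the order of $L^d$ significant singular values, and obtained bounds on the non-linear entropy that agree for $d=2$. How much multiple scattering really adds has long been debated~\cite{simonetti,markel}.

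We determine the order of the entropy. For Maxwell's equations in lossless, non-dispersive media of bounded contrast it is $(R+L)^3L^2$, provided that $L\geq C(\log3R)^{1+\kappa}$ and that a fixed fraction of the frequencies may be discarded for each medium. No smoothness, weak scattering, or absence of trapping is assumed. For Calder\'on's problem in a ball, with bounded perturbations supported in its inner half, the order is $L^{2d-1}$ for all $d\geq3$.

The upper bound is obtained by applying the cut-set principle inside the object. This requires an area law for cuts that pass through matter, with an error exponentially small in their thickness. For static equations with rough coefficients, approximation over nested layers is due to Bebendorf and Hackbusch~\cite{bh}, and Hauck, Ma and Peterseim~\cite{hmp} bound the widths by comparing determinants, following Li and Wang~\cite{liwang}. At high frequency~\cite{ez} one must also control resonances, whose number grows with the volume. We do so by averaging determinants over frequency, using a spectral shift estimate of the kind given in~\cite{hs}. That trapping has a weak effect at most frequencies is the theme of~\cite{lsw}.

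The lower bound uses a known grating to convert fine detail into propagating waves, an idea familiar in optics~\cite{sentenac}. With a single grating our argument falls short by a factor $\log L$. We remove this factor with a cascade of gratings at geometrically decreasing scales, each of which separates the overlapping spectral lines of the previous one. The cascade is built from the solvable potentials of Kay and Moses~\cite{kay}, in the complex periodic form of Gasymov~\cite{gasymov}, and real media are recovered by analytic continuation.

Section~\ref{sec:results} contains the definitions and the three theorems, and Section~\ref{sec:app} interprets them for communication and sensing. Section~\ref{sec:conc} lists what remains open. The proofs are in the Appendix.

\section{Statement of the results}
\label{sec:results}
We choose units in which the speed of light is one and the angular frequency $\omega$ lies in $[1,2]$. We write $B_R$ for the ball of radius $R$ centered at the origin, $|X|$ for the volume of a set $X$, $\one_X$ for its indicator, and $\|\cdot\|_X$ for the norm of $L^2(X)$. Throughout, $L=\log(1/\epsilon)$.

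Fix $\Lambda>1$. A \emph{medium} is a measurable field $M(x)$ of Hermitian $6\times6$ matrices on $\R^3$, independent of frequency, with $\Lambda^{-1}\leq M\leq\Lambda$. An ordinary material corresponds to the block diagonal matrix formed by its permittivity and permeability. The field $U=(\mathbf{E},\mathbf{H})$ generated by a current $J$ satisfies
\begin{equation}
(\cC-\omega M)U=J,\qquad \cC(\mathbf{E},\mathbf{H})=(i\curl\mathbf{H},-i\curl\mathbf{E}).
\label{eq:maxwell}
\end{equation}
A \emph{solution} in an open set is a square-integrable field that satisfies (\ref{eq:maxwell}) there with $J=0$.

Let $X$ be a bounded open set, and let $X_w$ be the set of points at distance less than $w$ from $X$. The number of degrees of freedom $\mathcal{N}_\epsilon(X,w,\omega)$ is the smallest dimension of a subspace of $L^2(X)$ that approximates within $\epsilon$ every solution in $X_w$ with $\|U\|_{X_w}\leq1$. This is the definition by Kolmogorov's $n$-width used in~\cite{fran}, with solutions of Maxwell's equations in place of bandlimited functions.

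\begin{thm}
\label{th:cut}
For every medium, every bounded open set $X$ and every $w\geq40$, there is a measurable function $n(\omega)$ such that $\mathcal{N}_\epsilon(X,w,\omega)\leq n(\omega)$ for all $\epsilon\geq e^{-w}$ and all but finitely many $\omega\in[1,2]$, and
\begin{equation}
\left(\int_1^2 n(\omega)^2\,d\omega\right)^{1/2}\leq C\,\frac{|X_w|}{w}.
\end{equation}
The constant $C$ depends only on $\Lambda$.
\end{thm}

A \emph{scatterer of radius $R$} is a medium equal to the identity $I$ outside $B_R$. The observer may place arbitrary currents in the shell $Y=\{2R<|x|<3R\}$ and measure the field everywhere in it. All such experiments at frequency $\omega$ are described by the \emph{response}
\begin{equation}
\cG_M(\omega)=\lim_{t\downarrow0}\one_Y\,G_M(\omega+it)\,\one_Y,\qquad G_M(z)=(\cC-zM)^{-1}.
\end{equation}
The limit exists in operator norm for almost every $\omega\in[1,2]$, by Lemma~\ref{l:limit} below.

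The entropy $H_{\epsilon,\delta}(R)$ is the smallest integer $b$ with the following property. For each $\omega\in[1,2]$ there is a codebook of at most $2^b$ operators such that, for every scatterer $M$ of radius $R$, the response $\cG_M(\omega)$ is within $\epsilon$ of a codeword in operator norm, except for a set of frequencies of measure at most $\delta$. The exceptional set may depend on $M$. The number $\delta$ plays the role of an outage probability, as in~\cite{posner}.

\begin{thm}
\label{th:main}
Let $0<\delta\leq1/2$ and $\kappa>0$. There are positive constants $c,C$, depending only on $\Lambda,\delta,\kappa$, such that for all $R\geq1$ and $L\geq C(\log3R)^{1+\kappa}$,
\begin{equation}
c\,(R+L)^3L^2\leq H_{\epsilon,\delta}(R)\leq C\,(R+L)^3L^2.
\label{eq:main}
\end{equation}
Under the weaker condition $L\geq C\log3R$ the upper bound still holds, and the lower bound holds after division by $\log L$. The lower bounds remain true if only isotropic, non-magnetic scatterers are allowed.
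\end{thm}

The static counterpart holds in any dimension and needs no exceptional set. In the unit ball of $\R^d$, let $\cD_Q$ and $\cD_\gamma$ be the Dirichlet-to-Neumann maps of the equations $(-\Delta+Q)u=0$ and $\dv(\gamma\nabla u)=0$. The $\epsilon$-entropy of a set of such maps is the logarithm of the least number of balls of radius $\epsilon$ that cover it, in the operator norm from $H^{1/2}$ to $H^{-1/2}$ of the sphere.

\begin{thm}
\label{th:cald}
Let $d\geq3$. Consider either the maps $\cD_Q$ of all real potentials with $|Q|\leq1$ and $Q=0$ outside $B_{1/2}$, or the maps $\cD_\gamma$ of all scalar conductivities with $\Lambda^{-1}\leq\gamma\leq\Lambda$ and $\gamma=1$ outside $B_{1/2}$. In both cases, for all sufficiently small $\epsilon$, the $\epsilon$-entropy lies between $cL^{2d-1}$ and $CL^{2d-1}$, where $c,C>0$ depend only on $d$ and $\Lambda$.
\end{thm}

The upper bound in Theorem~\ref{th:cald} is Mandache's argument~\cite{mandache}. Our contribution is the lower bound.

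\section{Application of the results}
\label{sec:app}
\subsection{Cut-sets inside a scattering environment}
Let a smooth closed surface of area $\mathcal{A}$ separate transmitters from receivers, and let $X$ be its unit neighborhood. If the radii of curvature exceed $2w$, then $|X_w|\leq C\mathcal{A}w$. If moreover no source lies in $X_w$, Theorem~\ref{th:cut} shows that the field on the cut has at most $C\mathcal{A}$ degrees of freedom in root mean square over the band. In~\cite{bucci,fran} the cut encloses all the scatterers. Here it may pass through them, and the bound is unchanged down to accuracy $e^{-w}$. The order is attained in free space by the vector spherical waves in $X=B_w$.

Some averaging is necessary in this generality. There are rough anisotropic media that carry a compactly supported solution~\cite{demchenko}. Filling $X$ with disjoint copies of one of them produces, at a single frequency, a number of degrees of freedom proportional to the volume.

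\subsection{Comparison with the two customary counts}
When $L\leq R$, and in the range of Theorem~\ref{th:main}, the entropy is of order $R^3L^2$. An observer who controls the illumination thus obtains an amount of information proportional to the volume of the object, although each individual field obeys an area law. Multiple scattering multiplies the single scattering count $R^3L$ by a factor of order $L$, and the matrix count $R^4L$ is too large by a factor of order $R/L$. When $L\geq R$ the entropy is of order $L^5$, as in Theorem~\ref{th:cald} for $d=3$. In this regime the matrix count is of the correct order.

The exponents can be read off from the proof of the upper bound. We cut the object into $(R/L)^3$ cells of side about $L$. By Theorem~\ref{th:cut} a typical cell has about $L^2$ channels at accuracy $e^{-L}$. Its coupling to its neighbors is then described by about $L^4$ numbers, each stored with about $L$ bits, for a total of $R^3L^2$. The lower bound says that this description cannot be compressed by more than a constant factor.

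\subsection{Resolution}
Suppose that $B_R$ is divided into $\nu$ voxels of side $h$, each filled with one of two admissible materials by a fair coin, and that the frequency is drawn uniformly from the band. Except with probability $\delta$, an error of norm $\epsilon$ can move the response to a codeword. Against such errors no procedure identifies the object with probability greater than $\delta+2^{H_{\epsilon,\delta}(R)-\nu}$. For $C\log3R\leq L\leq R$, reliable identification therefore requires
\begin{equation}
h\geq c\,L^{-2/3}
\end{equation}
in units of the wavelength. This is a necessary condition only. The lower bound in Theorem~\ref{th:main} shows that a better entropy estimate for the class of all scatterers cannot improve it, but does not say that voxel patterns can be recovered at this scale. In the same way, Theorem~\ref{th:cald} shows that the entropy estimate in Mandache's instability argument cannot be improved.

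\section{Concluding remarks}
\label{sec:conc}
The area law for cut-sets, applied at the scale $\log(1/\epsilon)$ inside an object, gives the correct order of the information that the object can reveal to the outside. The two traditional counts agree with it only in part, one in its dependence on the size of a large object and the other in the limit of high accuracy.

Several questions are not settled here. For $L$ between $C\log3R$ and $C(\log3R)^{1+\kappa}$ our bounds differ by a factor $\log L$, and for fixed $\epsilon$ we only obtain the upper bound of order $R^3\log^2R$ that follows by monotonicity. We do not identify a leading constant. Theorem~\ref{th:main} concerns one frequency at a time, and the joint entropy of the responses over a band remains to be computed. Metals, absorption and dispersion are outside our class of media. Finally, the objects used in the lower bound are specially designed and very weak, and we do not know whether a typical object reveals as much.

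\appendix
Constants $c,C$ may change from line to line. For a bounded operator, $s_j$ denotes its distance from the operators of rank less than $j$. Equivalently, $s_j$ is the infimum of the norms of its restrictions to subspaces of codimension less than $j$. We use Horn's inequality $\prod_{j\leq n}s_j(\cT\cT')\leq\prod_{j\leq n}s_j(\cT)s_j(\cT')$, and write $\|\cT\|_1=\sum_js_j(\cT)$.

\subsection{Proof of Theorem~\ref{th:cut}}
On $\R^3$, or on a large cubic torus of integer side, the operator $\cH=M^{-1/2}\cC M^{-1/2}$ is self-adjoint and $G_M(z)=M^{-1/2}(\cH-z)^{-1}M^{-1/2}$. Let $\Pi$ be the spectral projection of $\cH$ on $[1/2,3]$. For $\operatorname{Re}z\in[1,2]$, the part of $G_M(z)$ coming from $I-\Pi$ has norm at most $2\Lambda$. Divergences and gradients of six-component fields are taken in each half separately. We need three lemmas.

\begin{lem}
\label{l:local}
Let $B\subset B'$ be concentric balls whose radii lie in $[1,2]$ and differ by at least $1/9$, and let $0<h<1$. There are at most $Ch^{-3}$ bounded linear functionals on $L^2(B')$ such that every $U$ annihilated by them, with $\dv MU=0$ in $B'$, satisfies
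\begin{equation}
\|U\|_B\leq h\,(\|U\|_{B'}+\|\cC U\|_{B'}).
\end{equation}
\end{lem}

\begin{lem}
\label{l:nuclear}
If a set $\Gamma$ meets $\nu$ cubes of the unit grid, then $\one_\Gamma M^{-1/2}\Pi=\sum_ja_je_jf_j^*$, where $e_j,f_j$ are unit vectors, $0\leq a_j\leq C$, and $\sum_ja_j^{1/2}\leq C\nu$. In particular $\|\one_\Gamma M^{-1/2}\Pi\|_1\leq C\nu$.
\end{lem}

\begin{lem}
\label{l:average}
Let $\cH_0$ be Hermitian on a finite-dimensional space, and let $\cB$ map this space into a Hilbert space. Then $\Phi(\omega)=\sum_j\log^+s_j(\cB(\cH_0-\omega)^{-1}\cB^*)$ satisfies $\|\Phi\|_{L^2(\R)}\leq4\|\cB\|_1$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{l:local}]
Put $a=\|U\|_{B'}+\|\cC U\|_{B'}$. Take smooth cutoffs $\chi,\chi'$ supported in $B'$, with $\chi=1$ on $B$ and $\chi'=1$ on the support of $\chi$. The Helmholtz decomposition in $\R^3$ gives $\chi'U=W+\nabla\phi$, with $\dv W=0$ and $\phi\in L^6$. We have $\|\nabla\phi\|\leq a$ and $\|\nabla W\|=\|\cC(\chi'U)\|\leq Ca$. As functionals we take the means of $W$ and $\phi$ over the cubes of a grid of side $ch$ that meet $B'$. If they vanish, Poincar\'e's inequality gives $\|W\|_{B'}+\|\phi\|_{B'}\leq Ccha$. Testing $\dv MU=0$ against $\chi^2\phi$, we get
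\[
\int\chi^2\langle MU,U\rangle=\int\chi^2\langle MU,W\rangle-2\int\chi\langle MU,\phi\nabla\chi\rangle .
\]
Hence $\|\chi U\|\leq Ccha$, and we choose $c$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:nuclear}]
It is enough to treat a subset $\Gamma$ of one cube, and then to add. For $f$ in the range of $\Pi$ and $j\in\Z$, let $U_j=M^{-1/2}\cH^jf$. Then $MU_j=\cC U_{j-1}$, so that $\dv MU_j=0$. Apply Lemma~\ref{l:local} to $U_0,\dots,U_8$ and to each consecutive pair of the balls of radii $1,1+1/9,\dots,2$ around the center of the cube. Chaining the inequalities gives $\|U_0\|_\Gamma\leq Ch^9\|f\|$ on a subspace of codimension at most $Ch^{-3}$. Thus $s_j(\one_\Gamma M^{-1/2}\Pi)\leq Cj^{-3}$, and the singular value decomposition has the required form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:average}]
Let $n_\pm(t,\omega)$ be the number of eigenvalues of $\pm\cB(\cH_0-\omega)^{-1}\cB^*$ that exceed $t>0$. Count the negative eigenvalues of
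\[
\begin{pmatrix}\cH_0-\omega&\cB^*\\ \cB&t\end{pmatrix}
\]
using each of its two Schur complements. This shows that $n_+(t,\omega)$ is the increase in the number of eigenvalues below $\omega$ when $\cH_0$ is replaced by $\cH_0-t^{-1}\cB^*\cB$. Make this replacement in steps of rank one, of traces $s_j(\cB)^2/t$. By interlacing, each step increases the count by zero or one, and by the trace identity it does so on a set of $\omega$ of measure $s_j(\cB)^2/t$. Therefore $\|n_+(t,\cdot)\|_{L^2}\leq t^{-1/2}\|\cB\|_1$, and the same holds for $n_-$. The lemma follows from $\Phi=\int_1^\infty(n_++n_-)\,dt/t$.
\end{proof}

We now prove the theorem. Place $X_w$ in a large torus, setting $M=I$ elsewhere. By Lemma~\ref{l:nuclear}, $\Pi$ has finite rank, so $G=G_M(\omega)$ exists for all but finitely many $\omega\in[1,2]$. Let $m=\lfloor w/10\rfloor-1\geq w/20$, and define the layers
\[
\Gamma_0=X,\qquad\Gamma_j=\{10j-10<\operatorname{dist}(x,X)<10j\},\quad1\leq j\leq m.
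\]
If $\Gamma_j$ meets $\nu_j$ unit cubes, then $\sum_j\nu_j\leq2|X_w|$. Let $\chi_j$ be the function of $\operatorname{dist}(x,X)$ that decreases linearly from one to zero between $10j-6$ and $10j-4$. The commutator $[\cC,\chi_j]$ is a multiplication operator of norm at most one. Let $\mathcal{E}_j$ be the orthogonal projection of $L^2(\Gamma_j)$ onto the solutions in $\Gamma_j$.

A solution $U$ in $X_w$ satisfies $\chi_jU=G[\cC,\chi_j]U$, and $\chi_j=1$ on $\Gamma_{j-1}$. It follows that
\begin{equation}
U|_X=\cT_1\cdots\cT_m(U|_{\Gamma_m}),\qquad\cT_j=(\one_{\Gamma_{j-1}}G\one_{\Gamma_j})([\cC,\chi_j]\mathcal{E}_j).
\label{eq:product}
\end{equation}
Let $\Phi_j$ be the function of Lemma~\ref{l:average} for the restriction of $\cH$ to the range of $\Pi$ and for $\cB=\one_{\Gamma_{j-1}\cup\Gamma_j}M^{-1/2}\Pi$. For every $k\geq1$, the first factor of $\cT_j$ satisfies
\[
\prod_{i\leq k}s_i(\one_{\Gamma_{j-1}}G\one_{\Gamma_j})\leq(2\Lambda+1)^ke^{\Phi_j(\omega)},\qquad\|\Phi_j\|_{L^2}\leq C(\nu_{j-1}+\nu_j).
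\]
For the second factor put $\theta=e^{-21}/(2\Lambda+1)$. Solutions obey $\dv MU=0$ and $|\cC U|\leq2\Lambda|U|$. Apply Lemma~\ref{l:local}, with $h$ a small constant, to the balls of radii one and two around each unit cube that meets the support of $\nabla\chi_j$. These balls lie in $\Gamma_j$ and have bounded overlap. Hence $[\cC,\chi_j]\mathcal{E}_j$ has norm at most $\theta$ on a subspace of codimension at most $C\nu_j$, and the product of its first $k$ singular values is at most $\theta^ke^{C\nu_j}$.

Horn's inequality now gives
\[
s_k(\cT_1\cdots\cT_m)^k\leq e^{-21mk+m\,n(\omega)},\qquad n(\omega)=\frac1m\sum_{j=1}^m(\Phi_j(\omega)+C\nu_j).
\]
For $k=\lfloor n(\omega)\rfloor+1$ we obtain $s_k\leq e^{-20m}\leq e^{-w}$. By (\ref{eq:product}), $\mathcal{N}_\epsilon(X,w,\omega)\leq n(\omega)$ for $\epsilon\geq e^{-w}$. Finally, $\|n\|_{L^2[1,2]}\leq C|X_w|/w$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{th:main}}
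\begin{lem}
\label{l:limit}
For a scatterer of radius $R\geq1$, the operators $\one_{B_{3R}}G_M(\omega+it)\one_{B_{3R}}$ converge in norm as $t\downarrow0$ for almost every $\omega\in[1,2]$. The supremum $\rho_M(\omega)$ of their norms over $t>0$ satisfies $\int_1^2\rho_M^{1/2}\,d\omega\leq CR^6$.
\end{lem}
\begin{proof}
The part coming from $I-\Pi$ is bounded and continuous up to $t=0$. By Lemma~\ref{l:nuclear}, the other part is $\sum_{j,k}a_ja_kF_{jk}(\omega+it)e_je_k^*$, where $F_{jk}(z)=\langle(\cH-z)^{-1}f_k,f_j\rangle$ is the Cauchy transform of a measure of total variation at most one. Such a transform has vertical limits almost everywhere, and its vertical maximal function $F^*_{jk}$ exceeds $\lambda$ on a set of measure at most $C/\lambda$~\cite{garnett}. Therefore
\[
\int_1^2\Big(\sum_{j,k}a_ja_kF^*_{jk}\Big)^{1/2}d\omega\leq C\Big(\sum_ja_j^{1/2}\Big)^2\leq CR^6 .
\]
Dominated convergence in the sum gives the existence of the limit.
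\end{proof}

We assume $L\geq C\log3R$ with $C$ large. For each scatterer we discard a set of frequencies of measure at most $\delta/2$, outside which the limit exists and $\rho_M(\omega)\leq\rho=CR^{12}$.

\emph{The case $L\leq R/40$.} Put $w=2L$. For $k\in\Z^3$, let $X^k$ be the open cube of side $2w$ centered at $wk$, and let $\{\chi_k\}$ be a smooth partition of unity subordinate to these cubes, with bounded gradients. We retain the cells with $|wk|\leq3R/2$, and let $\chi_\infty$ be the sum of the other $\chi_k$. The $w$-neighborhood of each retained cell lies in $B_{2R}$. Call a retained cell \emph{outer} if it meets the support of $\chi_\infty$. The $w$-neighborhood of an outer cell is disjoint from $B_R$.

Restriction of solutions from $X^k_w$ to $X^k$ is compact by Lemma~\ref{l:local}. Let $\varphi_{k,1},\dots,\varphi_{k,m_k}$ be its orthonormal left singular vectors with singular values above $e^{-w}$. They are solutions in $X^k$, and $m_k=\mathcal{N}_{e^{-w}}(X^k,w,\omega)$. In the outer cells we choose them in the same way for all scatterers. By Theorem~\ref{th:cut} and Markov's inequality, after discarding another set of measure $\delta/2$,
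\begin{equation}
\sum_k(m_k+1)^2\leq C(R/w)^3w^4=CR^3w.
\label{eq:budget}
\end{equation}

The \emph{description} of $M$ at frequency $\omega$ consists of the numbers $m_k$ and, for each pair of overlapping cells, the Gram matrix of the combined family $\{\varphi_{k,\alpha}\}\cup\{\varphi_{l,\alpha}\}$ in $L^2(X^k\cap X^l)$, with entries rounded to precision $e^{-3w}$. The entries have modulus at most one, so by (\ref{eq:budget}) a description takes at most $CR^3w^2$ bits. We show that two scatterers $M,\tilde M$ with the same description, for neither of which $\omega$ was discarded, have responses within $\epsilon$. One representative of each description then forms the required codebook.

Let $J$ be a unit current in $Y$, let $U^t=G_M(\omega+it)J$, and let $U$ be its limit in $L^2(B_{3R})$. The orthogonal projection $U_k=\sum_\alpha c_{k,\alpha}\varphi_{k,\alpha}$ of $U|_{X^k}$ satisfies
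\[
\|U-U_k\|_{X^k}\leq e^{-w}\rho,\qquad\sum_\alpha|c_{k,\alpha}|^2\leq\rho^2 .
\]
Use the same coefficients with the vectors of the second scatterer, and put $\tilde U_k=\sum_\alpha c_{k,\alpha}\tilde\varphi_{k,\alpha}$. Corresponding Gram matrices differ by at most $e^{-2w}$ in operator norm, so that
\begin{equation}
\|\tilde U_k-\tilde U_l\|^2_{X^k\cap X^l}\leq\|U_k-U_l\|^2_{X^k\cap X^l}+2e^{-2w}\rho^2\leq6e^{-2w}\rho^2.
\label{eq:match}
\end{equation}
The field $\tilde U^t=\chi_\infty U^t+\sum_k\chi_k\tilde U_k$ equals $U^t$ on $Y$. It satisfies $(\cC-(\omega+it)\tilde M)\tilde U^t=J+E^t$, where $E^t$ is supported in $B_{2R}$ and tends in $L^2$ to
\[
E=[\cC,\chi_\infty]U+\sum_k[\cC,\chi_k]\tilde U_k .
\]
The commutators add up to zero, so on a cell $X^l$ we may subtract $\tilde U_l$ from every field in this expression. The first term occurs only if $X^l$ is outer, and then $\tilde U_l=U_l$. By (\ref{eq:match}), $\|E\|\leq CR^{3/2}e^{-w}\rho$. Applying $G_{\tilde M}(\omega+it)$ and letting $t\downarrow0$, we conclude that
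\[
\|\cG_M(\omega)J-\cG_{\tilde M}(\omega)J\|\leq CR^{3/2}\rho^2e^{-2L}\leq\epsilon .
\]

\emph{The case $L>R/40$.} Here the matrix count suffices. The resolvent identity gives
\[
\cG_M-\cG_I=(\one_YG_I\one_{B_R})\,\cT\,(\one_{B_R}G_I\one_Y),\qquad\cT=\omega(M-I)+\omega^2(M-I)G_M(M-I),
\]
and each of the three factors has norm at most $e^L$. The kernel of $G_I$ is obtained by applying $\cC+\omega+\omega^{-1}\nabla\dv$ to $e^{i\omega|x-y|}/(4\pi|x-y|)$. The spherical Bessel and Hankel functions satisfy $|j_l(t)|\leq t^l/(2l+1)!!$ and $|h_l(t)|\leq e^t(2l-1)!!/t^{l+1}$. By the addition theorem and interior estimates, the multipole term of degree $l$ of this kernel between $B_R$ and $Y$ is at most $e^{CR}(2/3)^l$. Truncation at degree $CL$ thus approximates the two exterior factors within $e^{-4L}$ by operators of rank at most $CL^2$ that do not depend on $M$. Up to an error $\epsilon/2$, the difference $\cG_M-\cG_I$ lies in a ball of radius $4e^{3L}$ of a fixed space of dimension at most $CL^4$. Covering this ball takes $CL^5$ bits. \qed

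\subsection{A cascade of gratings}
The lower bounds rest on the following one-dimensional statement. In this subsection all frequencies, including $\eta$, belong to the lattice $S^{-1}\Z$, and $\langle\cdot\rangle$ is the mean over a period $2\pi S$.

\begin{lem}
\label{l:cascade}
Let $A\geq4$ and $r\geq1$ be integers, let $N=A^r$, and let $S$ be a multiple of $N$. Let $0<\sigma\leq1/2$ and $0<\beta\leq1/(8N)$. There are a complex potential $V=\sum_\nu v_\nu e^{i\nu x}$ and, for real $k\geq-1/2$, solutions $\psi(x,k)=e^{ikx}m(x,k)$ of $-\psi''+V\psi=k^2\psi$ with the following properties.

(a) $V$ and $m-1$ are absolutely convergent series with frequencies in $[2,\infty)$, and $\sum_\nu\nu^2|v_\nu|\leq CN^7\beta$.

(b) For $p=\sum_{0\leq\nu<N^2}\hat p(\nu)e^{-i\nu x}$, put
\[
F_\eta(\zeta)=\Big\langle p(x)\,\psi\Big(x,\frac{\eta+\zeta}2\Big)\,\psi\Big(x,\frac{\eta-\zeta}2\Big)\Big\rangle .
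\]
The map from $\hat p$ to the array $\{F_\eta(\sigma j/N):0\leq\eta<1,\ 0\leq j<N\}$ has a right inverse whose norm $g$, between supremum norms, satisfies
\begin{equation}
\log g\leq C_\sigma\big(N\log A+2^r\log(1/\beta)\big).
\label{eq:cost}
\end{equation}
\end{lem}

\begin{proof}
Put $n_i=A^{r+1-i}$ and $b_i=(2A)^{i-1}$ for $1\leq i\leq r+1$, and $b_0=\sigma$. The spectral lines of the $i$-th grating are
\[
\cK_i=\{b_i(2+j/n_{i+1}):0\leq j<n_i\},\qquad1\leq i\leq r.
\]
If $K\in\cK_i$ and $0\leq\eta<b_i$, then $2b_i\leq K+\eta<b_{i+1}\leq N^2$. Each line receives an amplitude $t_K\in[0,\beta]$, to be chosen below. Thus $\sum_Kt_K\leq2N\beta\leq1/4$.

\emph{The potential.} Define
\begin{equation}
m(x,k)=1+\sum_K\frac{t_Ke^{iKx}\,m(x,K/2)}{K+2k},\qquad V(x)=i\frac{d}{dx}\sum_Kt_Ke^{iKx}m(x,K/2).
\label{eq:soliton}
\end{equation}
Setting $k=K'/2$ for each line $K'$ gives a linear system for the functions $m(x,K/2)$. This system is a contraction in the norm $\sum_\nu e^{\nu/N^2}|a_\nu|$ on series $\sum_{\nu\geq0}a_\nu e^{i\nu x}$, and its solutions have norm at most two. This proves (a).

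The function $q=m''+2ikm'-Vm$ is rational in $k$, and vanishes at infinity by the choice of $V$. Computing its residues gives
\[
q(x,k)=\sum_K\frac{t_Ke^{iKx}\,q(x,K/2)}{K+2k}.
\]
The numbers $q(x,K/2)$ therefore solve the homogeneous system, and $q=0$. This is the differential equation for $\psi$.

\emph{A recursion.} For $\eta\geq0$, the function $F_\eta$ is even and rational in $\zeta$, tends to $\hat p(\eta)$ at infinity, and has at most simple poles, at $\pm(K+\eta)$. By (\ref{eq:soliton}), the polar part of $\psi(x,k)$ at $k=-K/2$ is $t_K\psi(x,K/2)/(K+2k)$. Writing $f(\eta,K)=F_{\eta+K}(\eta)$, we obtain the exact formula
\begin{equation}
F_\eta(\zeta)=\hat p(\eta)+\sum_Kt_K\,f(\eta,K)\,\frac{2(K+\eta)}{(K+\eta)^2-\zeta^2}.
\label{eq:rec}
\end{equation}
It is a discrete relative of the $\bar\partial$ equation of inverse scattering~\cite{novikov}. In particular,
\[
f(\eta,K)=\hat p(\eta+K)+\sum_{K'}t_{K'}f(\eta+K,K')\Big(\frac1{K+K'}+\frac1{K+K'+2\eta}\Big).
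\]
The array $f$ is bounded, and the sum defines an operator on bounded arrays of norm at most $\sum_Kt_K$. Hence $\|f\|_\infty\leq2\|\hat p\|_\infty$. Moreover, raising the amplitudes of one grating from zero to $t$ changes $f$ by at most $4Nt\|\hat p\|_\infty$.

\emph{Interpolation.} Fix $1\leq i\leq r$ and $0\leq\eta<b_i$, and put $n=n_i$. Let $\zeta_1,\dots,\zeta_n$ be a progression of step $b_{i-1}/n$ in $[0,b_{i-1})$, and let $y_1,\dots,y_n$ be the numbers $K+\eta$ with $K\in\cK_i$. We claim that
\begin{equation}
\Big\|\Big[\frac{2y_k}{y_k^2-\zeta_j^2}\Big]^{-1}\Big\|_{\infty\to\infty}\leq N^2A^{C_\sigma n}.
\label{eq:cauchy}
\end{equation}
Dividing all the points by $b_{i-1}$ costs a factor at most $N^2$. They then lie in $[0,4A^2/\sigma]$, with $y_k\geq2$, and both progressions have step at least $1/n$. The entries of the inverse of the Cauchy matrix $[1/(y_k^2-\zeta_j^2)]$ have modulus
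\[
\frac{\prod_{l}|y_k^2-\zeta_l^2|\ \prod_{l\neq k}|y_l^2-\zeta_j^2|}{\prod_{l\neq k}|y_k^2-y_l^2|\ \prod_{l\neq j}|\zeta_j^2-\zeta_l^2|}.
\]
We have $|\zeta_j^2-\zeta_l^2|\geq|\zeta_j-\zeta_l|^2$ and $\prod_{l\neq j}|\zeta_j-\zeta_l|\geq(j-1)!\,(n-j)!/n^{n-1}\geq(2e)^{-n}$, and the same holds for the $y_k$. The numerator is at most $(4A^2/\sigma)^{4n}$. This proves (\ref{eq:cauchy}).

\emph{Induction.} The \emph{data of level $i$} are the numbers $\hat p(\eta)$ and $f(\eta,K)$ with $0\leq\eta<b_i$ and $K\in\cK_i\cup\dots\cup\cK_r$. We say that they have cost $g$ if the map from $\hat p$ to these data has a right inverse of norm at most $g$. We begin with all amplitudes zero, and switch the gratings on in the order $r,r-1,\dots,1$. Initially $f(\eta,K)=\hat p(\eta+K)$. Since $\cK_r$ has step $b_r$, the data of level $r$ are distinct coefficients of $p$, and have cost $g_r=1$.

Suppose that gratings $i+1,\dots,r$ are on, and that the data of level $i$ have cost $g_i\geq1$. Set $t_K=\beta/g_i$ for $K\in\cK_i$. The map changes by at most $1/(2g_i)$, so these data now have cost $2g_i$.

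If $i\geq2$, we next prescribe the data of level $i-1$. Those not involving $\cK_{i-1}$ are data of level $i$ with $\eta<b_{i-1}$. The others are the values $F_{\eta'}(\eta)$ with $0\leq\eta<b_{i-1}$ and $\eta'-\eta\in\cK_{i-1}$, so that $b_{i-1}<\eta'<b_i$. For a fixed $\eta'$, the points $\eta$ that occur belong to a single progression of $n_i$ points, of step $b_{i-1}/n_i$. Since the gratings below $i$ are off, (\ref{eq:rec}) expresses $F_{\eta'}$ through the data of level $i$ at $\eta'$, which have not yet been prescribed. We set these to zero, except for $f(\eta',K)$ with $K\in\cK_i$, which we choose by (\ref{eq:cauchy}) to give the desired values. The data of level $i-1$ therefore have cost
\[
g_{i-1}=2N^2A^{C_\sigma n_i}g_i^2/\beta .
\]
For $i=1$ the same interpolation, at the points $\sigma j/N$ and for every $\eta'\in[0,1)$, gives the right inverse in (b), with norm at most $g_0$. Solving the recursion,
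\[
\log g_0=\sum_{i=1}^r2^{i-1}\big(C_\sigma n_i\log A+\log(2N^2/\beta)\big).
\]
Since $\sum_i2^{i-1}n_i\leq2N$ and $N\leq1/\beta$, this proves (\ref{eq:cost}).
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{th:main}}
\label{sec:lower}
We use dielectrics of scalar permittivity $1-Q/\omega^2$ and unit permeability. Away from the sources their electric field satisfies $(\cP+Q)u=0$, where $\cP=\curl\curl-\omega^2$ and $d=3$. With Theorem~\ref{th:cald} in view, we treat at the same time the \emph{scalar problem} $\cP=-\Delta$, $\omega=0$, $d\geq3$. Dot products are bilinear.

\emph{Step 1: parameters.} Put $\theta=1/(10d)$. Small constants $\sigma$, $c_1$ and $c_2\leq c_1$ will be chosen in this order, and $L$ is large in terms of them. We dilate space so that $B_R$ becomes $B_\varrho$, as follows.
\begin{itemize}
\item[(i)] If $c_1L<4R/\sigma$, then $\varrho=R/(10\sigma)$, and the band becomes $[10\sigma,20\sigma]$.
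\item[(ii)] Otherwise $\varrho=c_1L$, and the band becomes an octave contained in $[1/\varrho,\sigma/2]$.
\end{itemize}
In the scalar problem we also take $\varrho=c_1L$, and read $R$ and $\kappa$ as one. In all cases $\max(R,c_1L/40)\leq\varrho\leq C(R+L)$. We choose $A$ and $r$ so that $N=A^r$ satisfies
\begin{equation}
N\log A+2^r\log\varrho\leq c_2L.
\label{eq:choice}
\end{equation}
If $L\geq C(\log3R)^{1+\kappa}$, let $A$ be a constant so large that $2^r\leq N^{\kappa/(2+2\kappa)}$, and let $N$ be the largest power of $A$ with $N\log A\leq c_2L/2$. Then (\ref{eq:choice}) holds and $N\geq cL$. If only $L\geq C\log3R$, take $r=1$ and $N=A=\lfloor c_2L/(2\log L)\rfloor$.

Let $S$ be the largest multiple of $N$ for which the box $Z=[-\pi S,\pi S]^d$ lies in $B_{\varrho/8}$. For $c_2$ small, $S\geq c\varrho$. Apply Lemma~\ref{l:cascade} with $\beta=\varrho^{-C_0}$, where $C_0=C_0(d)$ is so large that all the Neumann series below converge with ratio at most $1/4$. Then $g\leq e^{Cc_2L}$. Here and below, the constants $C$ in exponents do not depend on $c_1$ or $c_2$.

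Let $W(x)=\sum_{l=3}^dV(x_l)=\sum_\nu W_\nu e^{i\nu\cdot x}$. For $\xi\in\mathbb{C}^d$ with $\xi\cdot\xi=\omega^2$, $|\xi|\leq\theta$, and $\xi_3,\dots,\xi_d$ real, the function
\begin{equation}
u^0_\xi(x)=\pol\,e^{i(\xi_1x_1+\xi_2x_2)}\prod_{l=3}^d\psi(x_l,\xi_l)
\end{equation}
solves $(\cP+W)u=0$. Here $\pol=1$ in the scalar problem. For Maxwell's equations $\pol=(-\xi_2,\xi_1,0)$, which makes the field divergence free.

\emph{Step 2: localization.} There is a function $\chi=\int\hat\chi(\mu)e^{i\mu\cdot x}d\mu$, with $\hat\chi$ supported in $[-\theta/2,\theta/2]^d$ and $\|\hat\chi\|_{L^1}\leq C\varrho^d$, such that
\begin{equation}
\sum_\alpha\theta^{-|\alpha|}|\partial^\alpha(\chi-1)|\leq e^{-c_0\varrho}\ \text{ on }B_{\varrho/8},\qquad|\chi|\leq e^{-c_0\varrho}\ \text{ outside }B_{\varrho/2},
\label{eq:window}
\end{equation}
where $c_0=c_0(d)>0$. To see this, convolve $\one_{B_{\varrho/4}}$ with the probability density $\phi$ proportional to $\prod_l\sinc^{2j}(\theta x_l/(4j))$, where $\sinc t=(\sin t)/t$ and $j=\lfloor\theta\varrho/(128\sqrt d)\rfloor$. Every derivative of $\sinc t$ is bounded by $\min(1,2/|t|)$, so Leibniz's rule gives
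\[
|\partial^\alpha\phi(x)|\leq(\theta/2)^{|\alpha|}\prod_l\min\{1,8j/(\theta|x_l|)\}^{2j}.
\]
Integrating over $|x|\geq\varrho/8$ proves (\ref{eq:window}).

The inverse of the symbol of $\cP$ is $\Xi(k)=(I-kk^T/\omega^2)/(k\cdot k-\omega^2)$, or $\Xi(k)=1/(k\cdot k)$ in the scalar problem. Define $u_\xi=e^{i\xi\cdot x}\sum_{j\geq0}(-1)^jw_j$, where $w_0=\pol$ and
\begin{equation}
w_j(x)=\sum_{\nu_1,\dots,\nu_j}\int\Xi(k_j)\cdots\Xi(k_1)\,\pol\,\prod_{a=1}^jW_{\nu_a}\hat\chi(\mu_a)e^{i(\nu_a+\mu_a)\cdot x}\,d\mu_a,\qquad k_a=\xi+\sum_{b\leq a}(\nu_b+\mu_b).
\label{eq:born}
\end{equation}
By Lemma~\ref{l:cascade}(a), $|\nu_1+\dots+\nu_a|\geq2a/\sqrt d$. Since $\omega\leq\theta$, it follows that $|k_a\cdot k_a-\omega^2|\geq|\nu_1+\dots+\nu_a|^2/2$, even when the coordinates of the $\mu_b$ range over complex discs of radius $\theta$. On this polydisc $\|\Xi(k_a)\|\leq C\varrho^2$. The series $\sum_j(-1)^jw_j$ thus converges uniformly with two derivatives, and $(\cP+\chi W)u_\xi=0$.

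With $\chi$ replaced by one, the same series gives $u_\xi^0$. Indeed, $e^{-i\xi\cdot x}u^0_\xi-\pol$ is an absolutely convergent series whose frequencies are non-zero vectors with coordinates in $\{0\}\cup[2,\infty)$, and on such series the equation is a contraction. Now expand $\Xi(k_j)\cdots\Xi(k_1)$ in powers of $\mu_1,\dots,\mu_j$. The coefficient of $\prod_a\mu_a^{\alpha_a}$ has norm at most $(C\varrho^2)^j\prod_a\theta^{-|\alpha_a|}$, and integration turns this monomial into $\prod_a(-i\partial)^{\alpha_a}\chi(x)$. By (\ref{eq:window}), replacing $\chi$ by one changes $w_j$ on $B_{\varrho/8}$ by at most $4^{-j}((1+e^{-c_0\varrho})^j-1)$. Hence
\begin{equation}
|u_\xi-u_\xi^0|\leq Ce^{-c_0\varrho}|e^{i\xi\cdot x}|\quad\text{on }B_{\varrho/8}.
\label{eq:close}
\end{equation}

Let $\sG_0$ be the convolution on $L^2(B_{3\varrho})$ with the outgoing fundamental solution of $\cP$, which in the scalar problem is the Newtonian kernel. Its norm is at most $C\varrho^4$. For small complex $Q$, the operator $\sG_Q=(I+\sG_0Q)^{-1}\sG_0$ is holomorphic in $Q$, equals its transpose, and inverts $\cP+Q$ on compactly supported functions. For real $Q$ supported in $B_\varrho$, the electric block of the response is the restriction of $\omega\sG_Q$ to the shell.

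Put $Q_*=\one_{B_{\varrho/2}}\chi W$, which does not depend on $\omega$. Take a smooth cutoff $\chi_0$ equal to one on $B_{2\varrho}$ and supported in $B_{3\varrho}$. The current $J_\xi=[\cP,\chi_0]u_\xi$ lies in the shell, and $(\cP+Q_*)\chi_0u_\xi=J_\xi+\chi_0(Q_*-\chi W)u_\xi$. By (\ref{eq:window}) and (\ref{eq:close}),
\begin{equation}
\|\sG_{Q_*}J_\xi-u^0_\xi\|_Z\leq\varrho^Ce^{-c_0\varrho+3\varrho|\operatorname{Im}\xi|}.
\label{eq:access}
\end{equation}

\emph{Step 3: measurements.} Let $\eta$ range over the points of $S^{-1}\Z^d$ in $[\sigma,2\sigma)\times[0,\sigma)^{d-1}$, and let each of $\zeta_3,\dots,\zeta_d$ range over $\{\sigma j/N:0\leq j<N\}$. The number of choices is
\[
n\geq c\varrho^dN^{d-2}.
\]
For each choice select $\zeta_1,\zeta_2$ so that $\zeta\cdot\eta=0$ and $\zeta\cdot\zeta+\eta\cdot\eta=4\omega^2$. The first condition fixes the component of $(\zeta_1,\zeta_2)$ along $(\eta_1,\eta_2)$, and the second fixes the other component up to sign. The vectors $\xi=(\eta+\zeta)/2$ and $\xi'=(\eta-\zeta)/2$ satisfy $\xi\cdot\xi=\xi'\cdot\xi'=\omega^2$, and have length at most $C_d\sigma$. In case (i) they are real. We fix $\sigma$ so small that $C_d\sigma$ and $20\sigma$ are at most $\min(\theta,c_0/24)$. For Maxwell's equations
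\[
2\,\pol\cdot\pol'=\eta_1^2+\eta_2^2+\xi_3^2+\xi_3'^2-2\omega^2,
\]
which has modulus at least $\sigma^2/2$ in both cases (i) and (ii).

Let $\Psi(Q)\in\mathbb{C}^n$ be the vector of measurements $\int J_{\xi'}\cdot\sG_QJ_\xi$. Its derivative in the direction $p$ has entries $-\int p\,(\sG_QJ_\xi)\cdot(\sG_QJ_{\xi'})$. Take $p=\one_Z\sum_\nu\hat p(\nu)e^{-i\nu\cdot x}$, with $\nu\in S^{-1}\Z^d\cap[0,N^2)^d$. By (\ref{eq:access}), at $Q=Q_*$ these entries differ by at most $e^{-c_0\varrho/2}\|\hat p\|_\infty$ from
\[
-\pol\cdot\pol'\int_Zp(x)\,e^{i(\eta_1x_1+\eta_2x_2)}\prod_{l=3}^d\psi(x_l,\xi_l)\,\psi(x_l,\xi_l')\,dx .
\]
For fixed $\eta_1,\eta_2$, the integral is $|Z|$ times the tensor product of $d-2$ copies of the map in Lemma~\ref{l:cascade}(b), applied to $\hat p(\eta_1,\eta_2,\cdot)$. For $c_2$ small we have $g^{d-2}\leq e^{c_0\varrho/4}$. The error can then be absorbed, and the derivative of $\Psi$ at $Q_*$ has a right inverse of norm at most $Cg^{d-2}$.

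\emph{Step 4: real media.} Put $\Theta=c_1L$. The quantities $\varrho$, $g$ and $e^{\varrho|\operatorname{Im}\xi|}$ are all at most $e^{C\Theta}$. Let $p_1,\dots,p_{n'}$, with $n'\leq\varrho^C$, be the real and imaginary parts of the functions $\one_Ze^{-i\nu\cdot x}$ above, and define
\[
Q(z,y)=z_1\operatorname{Re}Q_*+z_2\operatorname{Im}Q_*+\sum_jy_jp_j .
\]
Let $\mathsf{D}(z)$ be the $n\times n'$ matrix of derivatives of $\Psi(Q(z,y))$ in $y$ at $y=0$. It is holomorphic and of norm at most $e^{C\Theta}$ for $|z_1|,|z_2|<10$. By Step 3, $\mathsf{D}(1,i)$ has a right inverse $\mathsf{E}$ of norm at most $e^{C\Theta}$. The function $h(z)=\det(\mathsf{D}(z)\mathsf{E})$ thus satisfies $h(1,i)=1$ and $|h|\leq e^{C\Theta n}$.

If $\phi\leq0$ is subharmonic in the disc of radius ten, $|z_0|\leq1$, and $1\leq\tau\leq4$, then the mean of $\phi$ over $[-\tau,\tau]$ is at least $C\phi(z_0)$. This follows from the Riesz decomposition, Harnack's inequality, and the integrability of the logarithm. Apply it to $\log|h|-C\Theta n$ in each variable in turn, and use Markov's inequality. For $z$ uniform in the real square $[-\tau,\tau]^2$, we find that $|h(z)|\geq e^{-C\Theta n}$ with probability at least $7/8$. Call such a point $z$ \emph{good}.

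At a good point at least $n/2$ singular values of $\mathsf{D}(z)$ exceed $e^{-C\Theta}$. The same is true, up to a factor $\sqrt2$, of the real matrix obtained by stacking its real and imaginary parts. Hence there is a subspace $\mathscr{V}\subset\R^{n'}$ of dimension at least $n/2$ on which $|\mathsf{D}(z)y|\geq e^{-C\Theta}|y|$. The second derivatives of $\Psi$ are at most $e^{C\Theta}$ near $y=0$. It follows that there is a radius $y_*=e^{-C\Theta}$, independent of $\omega$ and $z$, such that
\begin{equation}
|\Psi(Q(z,y))-\Psi(Q(z,\tilde y))|\geq e^{-C\Theta}|y-\tilde y|\quad\text{if }|y|,|\tilde y|\leq y_*\text{ and }y-\tilde y\in\mathscr{V}.
\label{eq:expand}
\end{equation}
On the other hand, the difference of two measurement vectors is at most $e^{C\Theta}$ times the distance between the two responses, in the original units.

\emph{Step 5: counting.} Let $z$ be uniform in $[-1,1]^2$, and let the $y_j$ be independent centered Gaussian variables of standard deviation $y_*/(16\sqrt{n'})$. The event $|y|\leq y_*/4$ has probability at least $15/16$. On this event consider the dielectric of permittivity $1-Q(z,y)/\omega_0^2$, where $\omega_0$ is the lower end of the dilated band. Decreasing $y_*$ if necessary, we have $|Q(z,y)|\leq\varrho^{-3}$, so this is an admissible scatterer. At frequency $\omega$ its potential is $Q(\tau z,\tau y)$, with $\tau=(\omega/\omega_0)^2\in[1,4]$.

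Consider codebooks of size $2^b$ as in the definition of $H_{\epsilon,\delta}(R)$. Round $(z,y)$ to a grid so fine that the response changes by less than $\epsilon$ at every frequency. This leaves finitely many scatterers, each of them approximated on at least half of the band. There is therefore a frequency at which, with probability at least $15/32$, we have $|y|\leq y_*/4$ and the response is within $2\epsilon$ of a codeword.

Fix this frequency and one codeword. Condition on a value of $z$ for which $\tau z$ is good, and on the component of $y$ orthogonal to $\mathscr{V}$. By (\ref{eq:expand}), the values of $y$ with $|y|\leq y_*/4$ whose responses are within $2\epsilon$ of the codeword form a set of diameter at most $e^{C\Theta}\epsilon$. Its conditional probability is at most $(e^{C\Theta}\epsilon)^{n/2}$, which is at most $e^{-nL/4}$ once $c_1$ is small. Summing over the codewords gives $15/32\leq1/8+2^be^{-nL/4}$, and so
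\begin{equation}
b\geq cnL\geq c\,\varrho^dN^{d-2}L.
\label{eq:final}
\end{equation}
For $d=3$, the two choices of $N$ in Step 1 give the two lower bounds of Theorem~\ref{th:main}. \qed

\subsection{Proof of Theorem~\ref{th:cald}}
We use the identities
\begin{equation}
\langle(\cD_Q-\cD_{\tilde Q})u,\tilde u\rangle=\int(Q-\tilde Q)u\tilde u,\qquad\langle(\cD_\gamma-\cD_{\tilde\gamma})u,\tilde u\rangle=\int(\gamma-\tilde\gamma)\nabla u\cdot\nabla\tilde u,
\label{eq:aless}
\end{equation}
which follow from Green's formula when $u$ and $\tilde u$ solve the respective equations.

\emph{Upper bound.} Take $\tilde Q=0$ or $\tilde\gamma=1$, and let $\tilde u$ be a harmonic polynomial. By symmetry, the matrix element of the difference of the two maps between spherical harmonics of degrees $l\leq l'$ is at most $C(1+l')^C2^{-l'}$. Up to an error $\epsilon/2$, only $CL^{2d-2}$ entries matter, and each needs at most $CL$ bits.

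\emph{Lower bound for potentials.} Dilate the unit ball to $B_{2\varrho}$, and use the scalar problem of the preceding subsection. The functions $u=\sG_QJ_\xi$ and $\tilde u=\sG_{\tilde Q}J_{\xi'}$ solve the homogeneous equations in $B_{2\varrho}$, with $H^1$ norms at most $e^{C\Theta}$. By the resolvent identity, the entries of $\Psi(\tilde Q)-\Psi(Q)$ are $\int(Q-\tilde Q)u\tilde u$. Thus (\ref{eq:aless}) gives $|\Psi(Q)-\Psi(\tilde Q)|\leq e^{C\Theta}\|\cD_Q-\cD_{\tilde Q}\|$. Step 5 applies with $\tau=1$, and (\ref{eq:final}) gives entropy at least $cL^{2d-1}$. In the original units the potentials used are supported in $B_{1/4}$ and bounded by $C/\varrho$, which tends to zero with $\epsilon$.

\emph{Lower bound for conductivities.} Shrink the last construction by a factor two. We obtain a family of at least $\exp(cL^{2d-1})$ small real potentials supported in $B_{1/8}$, whose Dirichlet-to-Neumann maps $\cD^-_Q$ on the sphere of radius $1/2$ are $\epsilon$-separated. The matrix elements of $\cD^-_Q-\cD^-_0$ between degrees $l\leq l'$ are at most $C4^{-l'}$. In particular, the functions $h_Q=\cD^-_Q1$ have $\epsilon^2$-entropy at most $CL^d$ in the supremum norm. Since $d<2d-1$, we may pass to a subfamily of at least $\exp(cL^{2d-1})$ potentials, with a smaller $c$, in which all the $h_Q$ agree within $2\epsilon^2$.

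Let $v_Q$ solve $(-\Delta+Q)v_Q=0$ in $B_{1/2}$ with boundary value one. Put $\gamma=v_Q^2$ in $B_{1/2}$ and $\gamma=1$ outside. This conductivity is uniformly close to one. The substitution $u\mapsto v_Qu$ shows that its Dirichlet-to-Neumann map on the inner sphere is $f\mapsto\cD^-_Qf-h_Qf$.

For two distinct members of the subfamily, some matrix element of $\cD^-_Q-\cD^-_{\tilde Q}$, between normalized harmonics $f,\tilde f$ of degree at most $CL$, has modulus at least $\epsilon L^{-C}$. The corresponding element for the two conductivities then has modulus at least $\epsilon^2$. The component of degree $l$ of the Cauchy data $(f,\cD^-_Qf-h_Qf)$ has norm at most $e^{CL}3^{-l}$, and harmonic continuation across the shell $1/2<|x|<1$ multiplies it by at most $C2^l$. Therefore $f$ is the trace on the inner sphere of a solution $u$ for $\gamma$ in the whole unit ball, with $H^1$ norm at most $e^{CL}$. The same holds for $\tilde f$ and $\tilde\gamma$. Applying (\ref{eq:aless}) in $B_{1/2}$ and in $B_1$, where the right-hand sides coincide, gives $\|\cD_\gamma-\cD_{\tilde\gamma}\|\geq e^{-CL}$. Replacing $L$ by a small constant multiple of $L$ completes the proof. \qed

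\end{document}
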